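# The Best Coordinates for Robust Feasibility of Uncertain Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The radius of robust feasibility of an uncertain semidefinite program is defined after identifying the symmetric $q\times q$ matrices with $\mathbb R^{q(q+1)/2}$ by a linear isometry. Different isometries give congruent uncertainty sets but different radii. We ask: which isometry makes a given program most robust, and how large is the resulting radius? We show that the best radius always lies between $h$ and $2.63\,h$, where $1/h$ is the least trace of the inverse of a normalized slack matrix, the value of a single semidefinite program. If the optimal inverse has effective rank much larger than $q^{2/3}$, the best radius is asymptotic to $\pi h/\sqrt2$. This is $\pi/2$ times what entrywise coordinates can achieve. The threshold $q^{2/3}$ is sharp. As a consequence, we find the asymptotic size of the largest cube in the spectral norm ball of symmetric matrices. We also give asymptotically exact formulas for the worst isometry and for a random one.

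## 1 Introduction

We study the semidefinite program

$$
(P)\qquad \min_{x\in\mathbb R^n}c^Tx\quad\text{s.t.}\quad x_1A_1+\dots+x_nA_n+A_{n+1}\in-\mathbb S^q_+ ,
$$

where $\mathbb S^q$, $q\ge2$, is the space of real symmetric matrices with the trace inner product, and $\mathbb S^q_+$ is the positive semidefinite cone. Let $m=q(q+1)/2$. An orthonormal basis $B_1,\dots,B_m$ of $\mathbb S^q$ defines an isometry $L(M)=(\langle B_i,M\rangle)_{i\le m}$. The constraint then reads $\overline Ax+\overline b\in-L(\mathbb S^q_+)$, with $[\,\overline A\mid\overline b\,]=[\,L(A_1)\mid\dots\mid L(A_{n+1})\,]$.

**(Uncertainty sets)** Let each row of $[\,\overline A\mid\overline b\,]$ vary independently in the Euclidean ball of radius $\alpha$ about its nominal value. The *radius of robust feasibility* (RRF) $\rho_L$ is the supremum of those $\alpha$ for which some $x$ is feasible in every scenario.

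Exact formulas for the RRF of linear and linear semi-infinite programs were found in [7, 8]. Mixed-integer programs are treated in [12], and [9] is a survey. Goberna, Jeyakumar and Li [6] introduced the RRF of linear conic programs, and convex conic programs were considered in [17]. For $(P)$, it is proved in [6, Section 4] that

$$
\frac{2}{q(q+1)}\,d\le\rho_L\le\sqrt q\,d,\tag{1}
$$

where $d$ is the distance from the origin to an epigraphical set and does not depend on $L$.

The isometry in (1) is arbitrary. Changing it rotates the uncertainty set without changing its size or shape. It is therefore natural to ask how much robustness can be gained or lost by this choice, that is, to determine

$$
\rho^{\max}:=\sup_L\rho_L\qquad\text{and}\qquad\rho^{\min}:=\inf_L\rho_L .
$$

To our knowledge, this question has not been studied. For fixed $L$ and $x$, robust feasibility is an instance of the matrix cube problem of Ben-Tal and Nemirovski [1] (see also [11]), in which the edge directions of the cube are prescribed. Here they are the unknowns. A related extremal problem over orthogonal bases of Hermitian matrices, that of *sum negativity*, was examined in small dimensions by DeBrota and Fuchs [5]. Our contributions are as follows.

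**(i)** We show that $\rho^{\max}$ is governed by a quantity $h$, different from $d$, which is computed by one semidefinite program. We always have $h\le\rho^{\max}\le2.63\,h$. If an associated effective rank $r$ satisfies $r/q^{2/3}\to\infty$, then $\rho^{\max}\sim\pi h/\sqrt2$, whereas entrywise coordinates never give more than $\sqrt2\,h$.

**(ii)** We prove that this asymptotic formula can fail for effective ranks just below the order $q^{2/3}$.

**(iii)** We show that $\rho^{\min}\sim\sqrt2\,d/q$, and that a random isometry gives $\rho_L\sim\sqrt\pi\,d/q$ for all programs simultaneously. In particular, (1) improves to $d/\sqrt m\le\rho_L\le d$, which is asymptotically sharp at both ends.

Section 2 defines $h$ and $r$ and collects auxiliary facts. Sections 3, 4 and 5 prove (i), (ii) and (iii), respectively. Section 6 lists the remaining questions, and the appendix proves an auxiliary Gaussian estimate.

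## 2 Preliminaries and the Harmonic Margin

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_F$ for the Euclidean, $\ell_1$ and Frobenius norms. The letter $g$ denotes a standard Gaussian vector, and $C$ denotes absolute constants that may change from line to line. Put

$$
\mu=\sqrt{2/\pi},\qquad\kappa=\frac{2\sqrt2}{\pi}=0.9003\ldots,\qquad\varpi=\frac{\sqrt\pi\,\Gamma(1/4)}{2\,\Gamma(3/4)}=2.6220\ldots,
$$

and

$$
Y=\{y\in\mathbb R^{n+1}:\|y\|\le1,\ y_{n+1}\ge0\},\qquad X(y)=-\sum_{j=1}^{n+1}y_jA_j,\qquad N_L(v)=\sum_{i=1}^m|v^TB_iv| .
$$

Since $N_L(v)=\|L(vv^T)\|_1$, we have $\|v\|^2\le N_L(v)\le\sqrt m\,\|v\|^2$. We assume throughout that $(P)$ is strictly feasible, since otherwise $\rho_L=0$ for every $L$.

We call $L$ *entrywise* if its basis consists of the matrices $e_je_j^T$ and $(e_je_l^T+e_le_j^T)/\sqrt2$, $j<l$, for some orthonormal basis $(e_j)$ of $\mathbb R^q$. In the coordinates of that basis,

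$$
N_L(v)=\tfrac1{\sqrt2}\|v\|_1^2+\big(1-\tfrac1{\sqrt2}\big)\|v\|^2.\tag{2}
$$

**Lemma 2.1.** *The radius $\rho_L$ is the largest $\alpha$ for which some $y\in Y$ satisfies*

$$
v^TX(y)v\ge\alpha N_L(v)\quad\text{for all }v\in\mathbb R^q.\tag{3}
$$

*Proof.* A point $x$ is feasible in every scenario if and only if $X(x,1)\succeq\sum_it_iB_i$ whenever $\max_i|t_i|\le\alpha\|(x,1)\|$. This is (3) for $y=(x,1)/\|(x,1)\|$.

Conversely, suppose (3) holds, and let $0<\alpha'<\alpha$. Since $N_L(v)\ge\|v\|^2$, all $y'$ near $y$ satisfy (3) with $\alpha'$. Choose such a $y'\in Y$ with $y'_{n+1}>0$. Scaling it to norm one preserves the inequality and yields a robust feasible point. The largest $\alpha$ exists by compactness. ∎

**Definition 2.1 (Harmonic margin and effective rank).** Let $d:=\max_{y\in Y}\lambda_{\min}(X(y))$. The *harmonic margin* $h$ of $(P)$ is defined by the semidefinite program

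$$
\frac1h:=\min\left\{\operatorname{Tr}Z:\begin{bmatrix}X(y)&I\\ I&Z\end{bmatrix}\succeq0,\ y\in Y\right\}=\min_{y\in Y,\ X(y)\succ0}\operatorname{Tr}X(y)^{-1}.
$$

The optimal matrix $X_*=X(y)$ is unique, by strict convexity. Put $P:=hX_*^{-1}$, so that $\operatorname{Tr}P=1$. The *effective rank* of $(P)$ is $r:=1/\lambda_{\max}(P)\in[1,q]$.

Clearly $d/q\le h\le d$. By the minimax theorem,

$$
d=\min_{\Lambda\succeq0,\ \operatorname{Tr}\Lambda=1}\ \max_{y\in Y}\langle X(y),\Lambda\rangle.\tag{4}
$$

With $\lambda=L(\Lambda)$, the inner maximum equals $\min\{\|(\overline A^T\lambda,s)\|:s\ge-\overline b^T\lambda\}$. Hence $d$ is the distance that appears in (1).

**Proposition 2.1 (Basic properties).** *For every isometry $L$:*

*(a) $\min_{\|v\|=1}N_L(v)\le d/\rho_L\le\max_{\|v\|=1}N_L(v)$. In particular, $d/\sqrt m\le\rho_L\le d$.*

*(b) $\mathbb E\,N_L(Pg)\le h/\rho_L\le\max\{N_L(v):v^TP^{-1}v=1\}$.*

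*Proof.* Part (a) is immediate from Lemma 2.1. So is the second inequality in (b), because $X_*=hP^{-1}$. The first-order optimality condition for $X_*$ gives $\langle X(y),P^2\rangle\le\langle X_*,P^2\rangle=h$ for all $y\in Y$. To obtain the first inequality in (b), put $v=Pg$ in (3) and take expectations. ∎

The next auxiliary estimate is proved in the appendix.

**Lemma 2.2.** *For every $M\in\mathbb S^q$,*

$$
\mathbb E|g^TMg|\ge\frac2\varpi\|M\|_F\qquad\text{and}\qquad\mathbb E|g^TMg-\operatorname{Tr}M|\ge\kappa\|M\|_F .
$$

We shall use Hoeffding's inequality and the following standard facts [16]. Here $\theta$ is uniform on the unit sphere of $\mathbb R^k$, and $\|\xi\|_{\psi_2}=\inf\{t>0:\mathbb E\,e^{\xi^2/t^2}\le2\}$.

- **(F1)** For $0<\varepsilon\le1$, every subset of the sphere contains an $\varepsilon$-net of itself with at most $(3/\varepsilon)^k$ points.
- **(F2)** (Lévy) If $f$ is $1$-Lipschitz, then $\|f(\theta)-\mathbb Ef(\theta)\|_{\psi_2}\le C/\sqrt k$.
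- **(F3)** (Dudley) If a continuous process on the sphere satisfies $\|Z_v-Z_{v'}\|_{\psi_2}\le\|v-v'\|$, then $\sup_{v,v'}|Z_v-Z_{v'}|\le C\sqrt k$ with probability at least $1-2e^{-k}$.

In $\mathbb R^k$ one has $k/\sqrt{k+1}\le\mathbb E\|g\|\le\sqrt k$ and $\mathbb E\|\theta\|_1=\mu k/\mathbb E\|g\|$. Together with (F2), this gives

$$
\big\|\,\|\theta\|_1-\mu\sqrt k\,\big\|_{\psi_2}\le C.\tag{5}
$$

## 3 Bounds for the Best Radius of Robust Feasibility

To obtain a good basis, we cut the matrix into blocks and use different rotations in each off-diagonal block. The first lemma is a weighted form of the principle that an average of randomly rotated norms is nearly Euclidean [2].

**Lemma 3.1.** *Let finitely many weights $w_b\in(0,\omega]$ satisfy $\sum_bw_b\le2$, and suppose that $(3k)^k<e^{1/\omega}$. Then there are orthogonal $k\times k$ matrices $U_b$ with*

$$
\sum_bw_b\big(\|U_bx\|_1-\mu\sqrt k\,\|x\|\big)^2\le C\|x\|^2\quad\text{for all }x\in\mathbb R^k.
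$$

*Proof.* Take the $U_b$ independent and Haar distributed. For a unit vector $x$, let $f(x)\ge0$ be the square root of the left side. By (5), there is an absolute $c>0$ with $\mathbb E\exp\big(c(\|\theta\|_1-\mu\sqrt k)^2\big)\le e$. Independence and Jensen's inequality give

$$
\mathbb E\exp\big(cf(x)^2/\omega\big)\le\prod_be^{w_b/\omega}\le e^{2/\omega}.
$$

Hence $\mathbb P(f(x)^2>3/c)\le e^{-1/\omega}$. By (F1), some realization has $f^2\le3/c$ on a $(1/k)$-net of the sphere. As $f$ is $\sqrt{2k}$-Lipschitz, it is bounded by an absolute constant on the whole sphere. ∎

Now split the coordinates of $\mathbb R^q$ into groups, indexed by $a$, of sizes $k_a\in[k,2k]$. Let $v_a$ be the part of $v$ in group $a$. Given positive weights $w_a$, put

$$
\zeta_a=\frac{\sqrt{k_a}\,\|v_a\|}{w_a},\qquad\|\zeta\|_w^2=\sum_aw_a\zeta_a^2.
$$

**Lemma 3.2 (Block bases).** *Suppose that $w_a\le\omega$, $\sum_aw_a\le2$ and $(6k)^{2k}<e^{1/\omega}$. For each pair $a<b$ one can choose an orthonormal basis $\mathcal B_{ab}$ of the symmetric matrices supported on the blocks $(a,b)$ and $(b,a)$ so that, for all $v$,*

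$$
\sum_{a<b}\Big|\sum_{B\in\mathcal B_{ab}}|v^TBv|-\kappa\,w_aw_b\zeta_a\zeta_b\Big|\le Ck^{-1/2}\|\zeta\|_w^2.\tag{6}
$$

*The entrywise bases of the diagonal blocks complete these matrices to an orthonormal basis of $\mathbb S^q$, and they contribute at most $\omega\|\zeta\|_w^2$ to $N_L(v)$.*

*Proof.* For each $a$, let $(U_{ab})_b$ be given by Lemma 3.1 in dimension $k_a$. Let $\mathcal B_{ab}$ consist of the matrices $(uu'^T+u'u^T)/\sqrt2$, where $u$ is a row of $U_{ab}$ placed in group $a$, and $u'$ is a row of $U_{ba}$ placed in group $b$.

Write $\|U_{ab}v_a\|_1=w_a(\mu\zeta_a+\varepsilon_{ab})$. Then

$$
\sum_{B\in\mathcal B_{ab}}|v^TBv|=\sqrt2\,\|U_{ab}v_a\|_1\|U_{ba}v_b\|_1=\sqrt2\,w_aw_b(\mu\zeta_a+\varepsilon_{ab})(\mu\zeta_b+\varepsilon_{ba}).
$$

Lemma 3.1 gives

$$
\sum_{a,b}w_aw_b\varepsilon_{ab}^2\le C\sum_a\frac{\|v_a\|^2}{w_a}\le\frac Ck\|\zeta\|_w^2.
$$

Since $\sqrt2\mu^2=\kappa$, expanding the product and applying the Cauchy–Schwarz inequality proves (6). By (2), the diagonal block $a$ contributes at most $k_a\|v_a\|^2=w_a^2\zeta_a^2$. ∎

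**Theorem 3.1 (The best radius).** *Every strictly feasible program $(P)$ satisfies:*

*(a) $h\le\rho^{\max}\le\varpi h$.*

*(b)*
$$
\frac{\sqrt2}{\pi}-\frac{q}{r^{3/2}}\ \le\ \frac h{\rho^{\max}}\ \le\ \frac{\sqrt2}{\pi}+\frac{C}{r^{1/5}}.
$$
*In particular, $\rho^{\max}/h\to\pi/\sqrt2$ along any sequence of programs with $r/q^{2/3}\to\infty$.*

*(c) If $\rho^{\rm ent}$ is the supremum of $\rho_L$ over entrywise $L$, then*
$$
\frac1{\sqrt2}\le\frac h{\rho^{\rm ent}}\le\frac1{\sqrt2}+\Big(1-\frac1{\sqrt2}\Big)\frac1r.
$$

**Remark 3.1.** Three comments precede the proof.

- (Range of validity) The bounds do not depend on $n$. Since $r\ge q\lambda_{\min}(X_*)/\lambda_{\max}(X_*)$, the asymptotic formula holds whenever $X_*$ has condition number $o(q^{1/3})$.
- (Gain over entrywise coordinates) The inequality $\liminf\rho^{\max}/\rho^{\rm ent}\ge\pi/2$ needs only $r\to\infty$. It is achieved by bases of matrices of rank at most two.
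- (Method) Testing a matrix cube on Gaussian vectors goes back to [1]. Here one covariance, $P^2$, serves for all orientations of the cube.

*Proof.* We begin with (c). Let $L$ be entrywise in an eigenbasis of $P$. In that basis, $\|v\|_1^2\le v^TP^{-1}v$ by the Cauchy–Schwarz inequality, and $\|v\|^2\le v^TP^{-1}v/r$. So (2) and Proposition 2.1(b) give the right inequality in (c). This also proves $\rho^{\max}\ge h$.

Next, let $L$ be any entrywise isometry, and work in its coordinates. Let $X=X(y)\succ0$ satisfy (3) with $\alpha=\rho_L$. For $s\in\{\pm1\}^q$, put $v=X^{-1}s$. Then $v^TXv=s^Tv\le\|v\|_1$, so (2) and (3) give $v^TXv\ge\rho_L(v^TXv)^2/\sqrt2$. Equivalently, $\rho_L\,s^TX^{-1}s\le\sqrt2$. Averaging over $s$ yields $\rho_L\le\sqrt2/\operatorname{Tr}X^{-1}\le\sqrt2\,h$.

We now bound $\rho_L$ from above for an arbitrary $L$. Let $p_1\ge\dots\ge p_q$ be the eigenvalues of $P$, and put $M_i=PB_iP$. The map $B\mapsto PBP$ on $\mathbb S^q$ has the eigenvalues $p_jp_l$, $j\le l$. Computing its trace in the basis $(B_i)$, we get

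$$
\sum_i\|M_i\|_F\ge\sum_i\langle B_i,PB_iP\rangle=\sum_{j\le l}p_jp_l\ge\frac12.
$$

Moreover,

$$
\sum_i|\operatorname{Tr}M_i|=\|L(P^2)\|_1\le\sqrt m\,(\operatorname{Tr}P^4)^{1/2}\le q\,r^{-3/2}.
$$

Proposition 2.1(b) and Lemma 2.2 now give

$$
\frac h{\rho_L}\ge\sum_i\mathbb E|g^TM_ig|\ge\max\Big\{\frac1\varpi,\ \frac\kappa2-q\,r^{-3/2}\Big\}.
$$

This completes (a) and proves the left inequality in (b).

For the right inequality in (b), part (a) lets us assume that $r$ is large. Work in an eigenbasis of $P$, and let $k=\lfloor r^{2/5}\rfloor$. Split $\{1,\dots,q\}$ into consecutive groups of size $k$, with the last group absorbing the remainder. Let $w_a$ be $k_a$ times the largest $p_j$ in group $a$. Then

$$
w_a\le\omega:=2k/r\qquad\text{and}\qquad\|\zeta\|_w^2\le v^TP^{-1}v.
$$

Except for the first and last groups, $w_a$ is at most the sum of the $p_j$ in the preceding group. Hence $\sum_aw_a\le1+2\omega$, and Lemma 3.2 applies for large $r$. Its basis satisfies

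$$
N_L(v)\le\frac\kappa2\Big(\sum_aw_a\zeta_a\Big)^2+(Ck^{-1/2}+\omega)\|\zeta\|_w^2\le\Big(\frac\kappa2+Cr^{-1/5}\Big)v^TP^{-1}v,
$$

where the last step uses the Cauchy–Schwarz inequality. Proposition 2.1(b) finishes the proof. ∎

**Corollary 3.1 (The largest cube in the spectral norm ball).** *The largest $m$-dimensional Euclidean cube contained in $\{M\in\mathbb S^q:-I\preceq M\preceq I\}$ has half-edge*

$$
\big(1+O(q^{-1/5})\big)\frac{\pi}{\sqrt2\,q}.
$$

*The largest cube with entrywise edge directions has half-edge $(1+O(q^{-1}))\sqrt2/q$.*

*Proof.* The ball is convex and symmetric, so an inscribed cube remains inscribed when it is centered at $0$. Take $A_1=\dots=A_n=0$ and $A_{n+1}=-I$. By Lemma 2.1, $\rho_L$ is then the largest half-edge of an inscribed cube with edge directions $B_i$. Apply Theorem 3.1 with $h=1/q$ and $r=q$. ∎

## 4 Sharpness of the Effective Rank Condition

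The term $q\,r^{-3/2}$ in Theorem 3.1(b) comes from the traces of the matrices $M_i$. We show that it reflects a real effect. When $r=o(q^{2/3})$, a small rotation of the basis can add a common shift to many of the forms $v^TB_iv$. If these forms have a skewed distribution, the shift lowers their mean absolute value.

We use the fact that, when $D$ is a power of $4$, $\mathbb R^D$ has $D/2+1$ *mutually unbiased* orthonormal bases [3, 4]. This means that $\langle z,z'\rangle^2=1/D$ whenever $z$ and $z'$ belong to different bases. From now on, $D=4^7$.

**Lemma 4.1 (A skewed basis).** *The zero-diagonal matrices in $\mathbb S^D$ have an orthonormal basis $(K_i)$ such that $\mathbb E|g^TK_ig+\frac12|<0.875$ for every $i$.*

*Proof.* We may assume that one of the mutually unbiased bases is the standard basis. Put $u=(1_D+\sqrt D\,e_D)/(D+\sqrt D)$, where $1_D$ is the all-ones vector. Then $1_D^Tu=1$ and $\|u\|^2=2/(D+\sqrt D)$, and the vectors $e_j-u$, $j<D$, form an orthonormal basis of $1_D^\perp$.

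For each of the other $D/2$ bases $(z_l)$, take the matrices

$$
z_jz_j^T-\sum_lu_lz_lz_l^T,\qquad j<D.
$$

They are orthonormal. By unbiasedness, they have zero diagonal and are orthogonal to the matrices obtained from any other basis. Their total number is $D(D-1)/2$, as required.

The variable $\sum_lu_l\langle z_l,g\rangle^2$ has mean $1$ and variance at most $4/D$. Therefore

$$
\mathbb E|g^TK_ig+\tfrac12|\le\mathbb E|g_1^2-\tfrac12|+\tfrac2{\sqrt D}=\tfrac12-\operatorname{erf}(\tfrac12)+\tfrac2{\sqrt\pi}e^{-1/4}+\tfrac1{64}=0.8739\ldots\qquad∎
$$

**Theorem 4.1 (The threshold $q^{2/3}$ is sharp).** *There is an absolute constant $c_0>0$ with the following property. For every positive function $\varphi(q)=o(q^{2/3})$, there are programs of arbitrarily large order $q$ with*

$$
r\ge\varphi(q)\qquad\text{and}\qquad\rho^{\max}\ge\Big(\frac\pi{\sqrt2}+c_0\Big)h.
$$

*Proof.* Let $\eta=10^{-4}$, and let $k>D$ be a large fixed prime. Let $\ell\to\infty$ through the primes; all $o(1)$ terms refer to this limit. Put $q_2=kD\ell$, and let $q_1$ be the least multiple of $k$ exceeding $\log q_2+\max_{j\le2q_2}\varphi(j)$. Then $q_1\to\infty$ and $q_1=o(q_2^{2/3})$. Set $q=q_1+q_2$ and

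$$
P=\operatorname{diag}\Big(\frac{I_{q_1}}{2q_1},\frac{I_{q_2}}{2q_2}\Big),\qquad A_1=\dots=A_n=0,\qquad A_{n+1}=-P^{-1}.
$$

For large $\ell$, this program has $h=1$ and $r=2q_1\ge\varphi(q)$.

Write $v=(v_{\rm I},v_{\rm II})\in\mathbb R^{q_1}\times\mathbb R^{q_2}$ and $\|v\|_*^2=v^TP^{-1}v$. Split both parts into groups of size $k$. Give the groups of the first part the weight $k/(2q_1)$, and those of the second part the weight $w=k/(2q_2)=1/(2D\ell)$. Then $\sum_aw_a=1$ and $\|\zeta\|_w=\|v\|_*$. We start from the basis of Lemma 3.2, with $\omega=k/(2q_1)=o(1)$, and modify it.

*Step 1: replacing part of the basis.* Label the groups of the second part by $\{1,\dots,D\}\times\mathbb F_\ell$. A *clique* is a set of groups of the form

$$
\{(t,\beta_0+\beta_1t):1\le t\le D\},\qquad\beta_0\in\mathbb F_\ell,\quad\beta_1\in\{1,\dots,\lfloor\eta\ell\rfloor\}.
$$

Each group of the second part lies in $\lfloor\eta\ell\rfloor$ cliques, and two distinct groups share at most one clique. Let $G$ be the set of ordered pairs of distinct groups that share a clique. For large $\ell$,

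$$
\gamma:=\sum_{(a,b)\in G}w_aw_b=\frac{\lfloor\eta\ell\rfloor(D-1)}{4D\ell}\in\Big[\frac\eta5,\frac\eta4\Big],\qquad\sum_{b:(a,b)\in G}w_b\le2\gamma\quad\text{for all }a.\tag{7}
$$

For each clique $Q$ and each $t\le D$, independently choose a Haar distributed orthonormal basis $(u^{Q,t}_j)_{j\in\mathbb F_k}$ of the coordinate space of the $t$-th group of $Q$. For $(j_0,j_1)\in\mathbb F_k^2$, let $W$ be the $q\times D$ matrix whose $t$-th column is $u^{Q,t}_{j_0+j_1t}$. Two of these vectors from different groups of $Q$ occur together in exactly one $W$. So the matrices $WK_iW^T$ form an orthonormal basis of the span of the sets $\mathcal B_{ab}$ with $a,b\in Q$. We use them in place of those sets.

Call the new matrices $B'_1,\dots,B'_{m'}$. With $\sigma=w/k=1/(2q_2)$, their number is $m'=\gamma/(2\sigma^2)\le q_2^2$.

*Step 2: the shifted forms.* Put $\tau=2q_1\sigma^2$ and

$$
\Phi(v)=\sum_{i=1}^{m'}\big|v^TB_i'v+\tau\|v_{\rm I}\|^2\big|.
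$$

We first claim that

$$
|\Phi(v)-\Phi(v')|\le2\eta\|v-v'\|_*\quad\text{whenever }\|v\|_*=\|v'\|_*=1.\tag{8}
$$

Let $v_Q$ be the part of $v$ in the groups of $Q$. By the Cauchy–Schwarz and Bessel inequalities, the matrices attached to $Q$ satisfy

$$
\sum_i|\langle B_i',vv^T-v'v'^T\rangle|\le Dk\,\|v_Q-v'_Q\|\,\|v_Q+v'_Q\|.
$$

The sum over all cliques is therefore at most $\eta q_2\|v_{\rm II}-v'_{\rm II}\|\|v_{\rm II}+v'_{\rm II}\|\le\eta\|v-v'\|_*$. Since $m'\tau=\gamma q_1$, the shifts add at most $\gamma\|v-v'\|_*$. This proves (8).

Call $v$ *flat* if $\zeta_a=1$ for all $a$. A flat vector has $\|v\|_*=1$, $\tau\|v_{\rm I}\|^2=\sigma^2/2$, and $\|v_a\|=\sigma\sqrt k$ in the second part. For a fixed flat $v$, the coordinates of $W^Tv/\sigma$ are independent copies of $\sqrt k\,\theta_1$. As $k\to\infty$, this variable converges in law to a standard Gaussian, and its fourth moment is at most $3$. So, by Lemma 4.1, for sufficiently large $k$,

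$$
\mathbb E\,\Phi(v)\le0.88\,m'\sigma^2=0.44\,\gamma.
$$

The contributions of the cliques to $\Phi(v)$ are independent, and there are at most $\ell^2$ of them. Each lies between $0$ and $Dk\|v_Q\|^2+D^2k^2\sigma^2=1/(2\ell^2)$. Hoeffding's inequality gives

$$
\mathbb P\big(\Phi(v)>0.44\gamma+\ell^{-1/4}\big)\le\exp(-8\ell^{3/2}).
$$

By (F1), the flat vectors have an $\ell^{-1/4}$-net in $\|\cdot\|_*$ with $\exp(O(\ell\log\ell))$ points. Using (8), we can thus fix the random bases so that

$$
\Phi(v)\le0.44\,\gamma+o(1)\quad\text{uniformly over flat }v.\tag{9}
$$

*Step 3: producing the shift by a rotation.* The matrices $H=m'^{-1/2}\sum_iB_i'$ and $J=q_1^{-1/2}\operatorname{diag}(I_{q_1},0)$ are orthonormal. Let $R$ be the rotation of $\mathbb S^q$ in their plane with $RH=\cos\phi\,H+\sin\phi\,J$, where $\phi\in[0,\pi/2]$ is given by

$$
\sin\phi=\tau\sqrt{m'q_1}\le q_1^{3/2}/q_2=o(1).
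$$

This is the step that requires $q_1=o(q_2^{2/3})$. Apply $R$ to the whole basis, and let $L$ be the resulting isometry.

Let $\|v\|_*=1$. We have

$$
v^T(RB_i')v=v^TB_i'v+\tau\|v_{\rm I}\|^2-m'^{-1/2}(1-\cos\phi)\,v^THv.
$$

The absolute values of the last terms sum to at most $q_2(1-\cos\phi)\|v_{\rm II}\|^2=o(1)$. The only other basis matrices moved by $R$ are $e_je_j^T$, $j\le q_1$. Each moves by at most $\phi/\sqrt{q_1}$ in Frobenius norm, so together they change $N_L(v)$ by at most $\phi\sqrt{q_1}\|v\|^2=o(1)$. Lemma 3.2 therefore gives

$$
N_L(v)\le\frac\kappa2\Big[\Big(\sum_aw_a\zeta_a\Big)^2-\sum_{(a,b)\in G}w_aw_b\zeta_a\zeta_b\Big]+\Phi(v)+Ck^{-1/2}+o(1).\tag{10}
$$

*Step 4: comparison with a flat vector.* Write $v_a=\zeta_a\bar v_a$ with $\bar v$ flat, and put $\delta=\|v-\bar v\|_*=\|\zeta-1\|_w$. We estimate the first three terms of (10).

- We have $\sum_aw_a\zeta_a=1-\delta^2/2\in[0,1]$, so its square is at most $1-\delta^2/2$.
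- By (7), the symmetric bilinear form $(f,f')\mapsto\sum_Gw_aw_bf_af'_b$ has norm at most $2\gamma$ with respect to $\|\cdot\|_w$. Applying it to $\zeta-1$ and $\zeta+1$ gives $\sum_Gw_aw_b\zeta_a\zeta_b\ge\gamma-\eta\delta$.
- By (8) and (9), $\Phi(v)\le0.44\gamma+2\eta\delta+o(1)$.

Since $0.45<\kappa/2<1$, it follows that

$$
\begin{aligned}
N_L(v)&\le\frac\kappa2-0.01\gamma-0.225\,\delta^2+3\eta\delta+Ck^{-1/2}+o(1)\\
&\le\frac\kappa2-\frac\eta{500}+10\eta^2+Ck^{-1/2}+o(1)\\
&=\frac{\sqrt2}\pi-10^{-7}+Ck^{-1/2}+o(1),
\end{aligned}
$$

uniformly over $\|v\|_*=1$. Choose $k$ so large that also $Ck^{-1/2}<10^{-7}/2$, and apply Proposition 2.1(b). ∎

## 5 The Worst and Typical Radii of Robust Feasibility

In contrast with the best radius, the worst and typical radii are determined by the distance $d$ of [6].

**Theorem 5.1 (Worst and random coordinates).**

*(a) For $q\ge4$, every program satisfies $d/\sqrt m\le\rho^{\min}\le d/\sqrt{m-2q}$.*

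*(b) Let $L$ be Haar distributed. With probability at least $1-4e^{-q}$, all strictly feasible programs of order $q$, in any number of variables, satisfy*

$$
\Big|\frac d{\rho_L}-\frac q{\sqrt\pi}\Big|\le C\sqrt q.
$$

*Proof.* (a) The lower bound is in Proposition 2.1(a). Let $\Lambda=\sum_{j\le q}\lambda_jv_jv_j^T$ be a spectral decomposition of a minimizer in (4). By (3), $\rho_L\sum_j\lambda_jN_L(v_j)\le d$ for every $L$.

Take $q$ rows of a Hadamard matrix of order $2^s\in[q,2q)$. Repeat each row $\lfloor m/2^s\rfloor$ times, pad it with zeros to length $m$, and normalize. This gives $q$ orthonormal vectors with $\ell_1$ norm at least $\sqrt{m-2q}$. The matrices $v_jv_j^T$ are orthonormal, so some isometry $L$ maps them to these vectors. For this $L$, $\rho_L\le d/\sqrt{m-2q}$.

(b) We adapt an argument of Schechtman [14]. For unit vectors $v,v'$, the matrices $M_\pm=(vv^T\pm v'v'^T)/2$ are orthogonal, $M_+\ne0$, and $\|M_-\|_F\le\|v-v'\|$. Conditionally on $z_+=L(M_+)$, the vector $z_-=L(M_-)$ is uniform on the sphere of radius $\|M_-\|_F$ in $z_+^\perp$. The difference

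$$
N_L(v)-N_L(v')=\|z_++z_-\|_1-\|z_+-z_-\|_1
$$

is an odd, $2\sqrt m$-Lipschitz function of $z_-$. By (F2), $\|N_L(v)-N_L(v')\|_{\psi_2}\le C\|v-v'\|$.

Apply (F3), together with (5) at one fixed unit vector. With probability at least $1-4e^{-q}$, we get $|N_L(v)-\mu\sqrt m|\le C\sqrt q$ for all unit $v$. Since $\mu\sqrt m=q/\sqrt\pi+O(1)$, Proposition 2.1(a) gives the claim. ∎

**Example 5.1 (The effect of the coordinates).** Let $A_1=\dots=A_n=0$ and $A_{n+1}=-\operatorname{diag}(1,t,\dots,t)$ with $t\ge1$. Then $d=1$ and $r=1/h=1+(q-1)/t$.

For $t=1$, the worst, typical and best values of $q\rho_L$ converge to

$$
\sqrt2,\qquad\sqrt\pi,\qquad\pi/\sqrt2,
$$

respectively, and entrywise coordinates are asymptotically the worst possible. For $t=q$, the worst and typical radii keep these asymptotics, while $\rho^{\max}\ge1/2$. So the choice of $L$ can change the radius by a factor of order $q$. Finally, letting $t\to\infty$ shows that neither $h\le\rho^{\max}$ nor $\rho_L\le d$ can be improved.

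## 6 Conclusions

The RRF of a semidefinite program depends on the coordinates in which the uncertainty is described. For the worst and for typical coordinates, it is determined by the smallest eigenvalue of the slack matrix. For the best coordinates, it is determined by the trace of the inverse. The asymptotic constant is $\pi/\sqrt2$ above the sharp threshold $q^{2/3}$ for the effective rank.

Some questions remain open. Theorems 3.1 and 4.1 place the supremum of $\rho^{\max}/h$ over all programs in $(\pi/\sqrt2,\varpi]$, but do not identify it. We have not optimized the error term $r^{-1/5}$. It would also be interesting to find the corresponding constants for other symmetric cones.

## Appendix: Proof of Lemma 2.2

We combine the Fourier method of Haagerup [10] with a critical point argument in the manner of Székely and Bakirov [15]. The corresponding sharp inequality for centered log-concave variables is in [13]. It does not apply here, since $g_1^2$ is not log-concave.

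Assume $\|M\|_F=1$, and let $\lambda_j$ be the eigenvalues of $M$. Any translate $F$ of $\sum_j\lambda_jg_j^2$ has $|\mathbb Ee^{itF}|=\prod_j(1+4\lambda_j^2t^2)^{-1/4}$. We use the identities

$$
\mathbb E|F|=\frac2\pi\int_0^\infty\frac{1-\operatorname{Re}\mathbb Ee^{itF}}{t^2}\,dt,\qquad\int_0^\infty\frac{1-(1+s^2)^{-\beta}}{s^2}\,ds=\frac{\sqrt\pi\,\Gamma(\beta+\frac12)}{\Gamma(\beta)}.
$$

The product is at most $(1+4t^2)^{-1/4}$, which gives the first inequality of the lemma. If $\max_j\lambda_j^2\le1/2$, concavity of the logarithm bounds the product by $(1+2t^2)^{-1/2}$, which gives $\mathbb E|F|\ge\kappa$.

Now let $F=\sum_j\lambda_j(g_j^2-1)$, and let $\lambda$ minimize $f(\lambda)=\mathbb E|F|$ on the unit sphere. Discard its zero coordinates. By the preceding paragraph and symmetry, we may assume $\lambda_1>1/\sqrt2$. The law of $F$ is self-decomposable, being a convolution of affine images of gamma laws. Every self-decomposable law is unimodal [18], so $F$ has a unimodal density $p$.

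Let $\mathcal E$ be an independent standard exponential variable. Weighting the $\chi_1^2$ density by its argument gives the $\chi_3^2$ density. Hence, for bounded measurable $u$,

$$
\mathbb E[g_j^2u(F)]=\mathbb E\,u(F+2\lambda_j\mathcal E).\tag{11}
$$

The variable $F+2\lambda_j\mathcal E$ has the continuous density $p_j(x)=\int_0^\infty p(x-2\lambda_jt)e^{-t}\,dt$. As $\mathbb P(F=0)=0$, the function $f$ is differentiable at $\lambda$, and (11) gives

$$
\partial_jf=\mathbb E\operatorname{sgn}(F+2\lambda_j\mathcal E)-\mathbb E\operatorname{sgn}F=4\lambda_jp_j(0).
$$

The Lagrange condition $\partial_jf=f(\lambda)\lambda_j$ therefore reads

$$
\int_0^\infty\big(p(-2\lambda_jt)-c\big)e^{-t}\,dt=0\quad\text{for all }j,\qquad c:=f(\lambda)/4>0.\tag{12}
$$

Put $T=\sum_j\lambda_j$. By (11), $(x+T)p(x)=\sum_j\lambda_jp_j(x)$ almost everywhere. So we may take $p$ continuous away from $-T$, and then

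$$
T\ne0\quad\Longrightarrow\quad p(0)=c.\tag{13}
$$

Suppose the $\lambda_j$ take both signs. Since $p$ vanishes at infinity, (12) forces $p>c$ at some point on each side of $0$. Unimodality gives $p(0)>c$, and hence $T=0$ by (13). If instead all $\lambda_j$ are positive, then $p(0)=c$ by (13). In both cases, $\{p\ge c\}$ is a bounded interval containing $0$.

Consequently, for either sign, the function $u(x)=p(\pm x)-c$ is nonnegative on some interval $(0,x_1)$, possibly empty, and negative on $(x_1,\infty)$. Thus $s\mapsto\int_0^\infty u(x)e^{s(x_1-x)}\,dx$ is strictly increasing on $(0,\infty)$ and has at most one zero. By (12), the $\lambda_j$ take at most one positive value and at most one negative value. As $\lambda_1^2>1/2$, only two cases remain.

*Case 1: $\lambda=(1)$.* Here $f(\lambda)=4/\sqrt{2\pi e}>0.96>\kappa$.

*Case 2: $\lambda=(k,-1,\dots,-1)/\sqrt{k(k+1)}$, with $k\ge2$ negative entries.* The ratio $g_1^2/\|g\|^2$ has the beta distribution with parameters $(1/2,k/2)$ and is independent of $\|g\|$. The formula for the mean absolute deviation of a beta variable gives

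$$
f(\lambda)=\frac{4\,\Gamma(\frac{k+1}2)}{\sqrt{\pi k}\,\Gamma(\frac k2)}\Big(1+\frac1k\Big)^{-k/2}.
$$

This equals $2\sqrt2/3$ for $k=2$ and $3/\pi$ for $k=3$, and both values exceed $\kappa$. For $k\ge4$, the inequality $\sqrt2\,\Gamma(\frac{k+1}2)/\Gamma(\frac k2)\ge k/\sqrt{k+1}$ gives

$$
f(\lambda)\ge\frac4{\sqrt{2\pi}}\Big(1+\frac1k\Big)^{-(k+1)/2}\ge\frac4{\sqrt{2\pi}}\Big(\frac45\Big)^{5/2}>0.91>\kappa.
$$

The minimum of $f$ is therefore at least $\kappa$. ∎
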